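# Linear convergence with few stored vectors in convex nondifferentiable optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized level method for minimizing a Lipschitz convex function of $N$ variables over a known compact convex set. The oracle returns exact values and a fixed choice of subgradients, and computation between oracle calls is unrestricted. For any fixed $\delta>0$, the method attains relative accuracy $\epsilon$ in $N^{O(\ln N)}\ln(1/\epsilon)$ calls, keeping $O(N^{1+\delta}\ln(1/\epsilon))$ bits between calls. Thus $O(N^\delta)$ vectors at working precision suffice for linear convergence, however high the accuracy. With this storage, earlier methods need of order $\epsilon^{-2}$ or $(N\ln(1/\epsilon))^{O(N^{1-\delta})}$ calls. The main device is a single point from which the oracle regenerates many independent cuts. The result extends to problems with convex constraints.

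## 1 Introduction

This paper concerns the storage needed to solve
$$f^*=\min\{f(x):x\in S\} \tag{1.1}$$
at a linear rate. Here $S\subset\mathbb R^N$, $N\ge2$, is a known compact convex set, and $f$ is convex and $L_f$-Lipschitz on $S$. At $x\in S$ an oracle returns $f(x)$ and a subgradient $g_f(x)$. We assume that $g_f$ is a function, so that a repeated query receives the same answer. Let $V=L_f\operatorname{diam}(S)$.

Following [WoS19], the *storage* of a method is the number of bits it carries from one call to the next. Computations between calls, including those involving $S$, are free. One vector at working precision takes about $N\ln(V/\epsilon)$ bits.

**Theorem 1.1.** *For each $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Under the above assumptions, for every $0<\epsilon\le V/2$ there is a randomized method which, with probability at least $3/4$, finds $x\in S$ with $f(x)\le f^*+\epsilon$. It uses at most*
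$$C_\delta N^{1+\delta}\ln(V/\epsilon)\quad\text{bits of storage}, \tag{1.2a}$$
$$N^{C_\delta\ln(2+\varkappa)}\ln(V/\epsilon)\quad\text{oracle calls}, \tag{1.2b}$$
*where $\varkappa=\min\{N,\ \ln(V/\epsilon)/\ln N\}$.*

Since $\varkappa\le N$, the number of calls is at most $N^{O(\ln N)}\ln(V/\epsilon)$. In both resources the dependence on $\epsilon$ is optimal [NYu83, WoS19].

Our starting point is Kiwiel's work [Kiw92] on the level methods of [LNN91]. He bounded their storage by selecting $N+1$ cuts, or by aggregating them into two, and retained the efficiency $O((V/\epsilon)^2)$. He hoped that the good practical behavior of the full bundle would also survive, but noted that small bundles can be slow. To our knowledge, all earlier methods with a guaranteed linear rate keep of order $N$ vectors.

Woodworth and Srebro [WoS19] asked what efficiency is possible with less. Nearly quadratic storage is necessary for a nearly optimal number of calls; see [MSSV22, MNS26] and the references there. The closest upper bound is due to Blanchard, Zhang and Jaillet [BZJ23]. For $1\le p\le N$ and $V=1$, their deterministic method uses $O((N^2/p)\ln(1/\epsilon))$ bits and $O((C(N/p)\ln(1/\epsilon))^p)$ calls. At the storage (1.2a), its exponent of $\ln(1/\epsilon)$ is about $N^{1-\delta}$, whereas ours is 1.

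That method also solves feasibility problems, for which strong lower bounds are known when the separation oracle may vary in time. With storage close to linear, a power of $1/\epsilon$ is needed at moderate accuracy [Bla24]. For $\epsilon\le e^{-N}$, Yu and Blanchard [YuB26] asked whether small storage permits linear convergence. They showed that feasibility problems then need $(N\ln(1/\epsilon))^{\tilde\Omega(N^{(1-\delta)/8})}$ calls. Theorem 1.1 gives the opposite answer for convex minimization with a fixed oracle.

Our method maintains an ellipsoid that approximates the current level set. Its matrix is never stored, but is recomputed from cuts which the oracle supplies again on request. The difficulty is to describe the points that produce these cuts with few bits. We minimize a randomly tilted average of $32m$ randomly shifted copies of a norm over an $m$-dimensional subspace. The shifts of the minimizer then yield $m/16$ independent cuts, and only the minimizer has to be stored in full.

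The algorithm is stated in §2. The special points, called keys, are constructed in §3 and used in §4 to compress ellipsoids. Efficiency is established in §5, and constraints are treated in §6.

Throughout, $B$ is the Euclidean unit ball, $|x|_Q=\langle Qx,x\rangle^{1/2}$, and $\preceq$ is the semidefinite order. A symmetric convex body $K$ has norm $\|\cdot\|_K$ and polar $K^\circ$. For $\omega\ge0$ we let
$$\partial_\omega(y)=\{a\in K^\circ:\langle a,y\rangle\ge\|y\|_K-\omega\}.$$

## 2 The level algorithm

Fix $\delta$ and set
$$\nu=N+1,\qquad L=\lceil\log_2(\nu V/\epsilon)\rceil,\qquad \rho=\nu^{\delta/2},$$
$$\ell=\max\{\lceil\log_2\nu\rceil,\lceil L/\nu\rceil\},\qquad \lambda=\log_2(2+L/\ell).$$
Each iteration will gain $\ell$ digits. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\delta$. We may assume that $\nu$ is large, since for bounded $N$ Theorem 1.1 follows from [BZJ23] with $p=1$. For now the method may read and reread a tape of random bits. The tape is removed in §5.

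A *body* is a compact convex set $X\subset\mathbb R^d$, $2\le d\le\nu$, with a fixed oracle. At $x$ the oracle either accepts, in which case $x\in X$, or returns a unit vector $a$ with $\langle a,y-x\rangle\le0$ for all $y\in X$. A body is *standard* if it contains a given unit ball and lies in the concentric ball of radius $\nu^9$. For $0<|c|\le1$ we consider
$$v^*=\min\{\langle c,x\rangle:x\in X\}. \tag{2.1}$$

**Theorem 2.1.** *For a standard body and a tolerance $2^{-O(L)}$, Algorithm 2.5 returns, with probability at least $0.9$, an accepted point that solves (2.1) within the tolerance. It uses $\nu^{O(\lambda)}L$ calls and $O(\rho\nu L\lambda^2)$ bits.*

We adopt the following convention on precision. Normals, random variables and computed quantities are rounded to $b=O(L)$ digits. A rounded matrix defines an exact change of variables. Query points are then computed exactly, as rationals with $O(L\lambda)$ digits, so acceptance is never in error. All changes of variables have condition number $2^{O(L)}$, and all thresholds are at least $2^{-O(L)}$, with constants independent of $b$. Taking $b/L$ large makes rounding errors negligible against these thresholds, and we omit them.

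A matrix is *recallable* if each entry can be computed by a deterministic routine from stored data, the tape and oracle calls. Because the oracle is fixed, every reading gives the same matrix.

**Lemma 2.2.** *Consider recallable matrices of order at most $\nu$ with $b'$-digit entries, $b'\ge\log_2\nu$. An entry of a sum, product, inverse or Cholesky factor can be computed to $O(b')$ digits with $\nu^{O(1)}$ readings and $O(\nu b')$ additional bits.*

**Proof.** Sums and products are immediate. The other entries are ratios of minors and their square roots, so it suffices to find the determinant of an integer matrix $A$. It has $O(\nu b')$ digits, and is therefore determined by its residues modulo $O(\nu)$ primes that exceed $\nu$ and have $\Theta(b')$ digits. For each prime, compute the traces of $A,A^2,\dots,A^\nu$ by repeated matrix-vector products, and apply Newton's identities. □

The number of readings does not depend on $b'$. Faster modular methods in linear space are given in [LNY25].

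We shall use the sampling theorem of [DFK91] in the following form. Let a convex body of dimension at most $\nu$ contain a given unit ball and have diameter $\nu^{O(1)}$. A random walk of $\nu^{O(1)}$ steps on a grid of mesh $\nu^{-O(1)}$, followed by a uniform choice in the last cube, gives a point whose law is within $0.01$ of uniform in total variation. The walk keeps only its current cube, and needs membership tests only to accuracy $\nu^{-O(1)}$.

**Lemma 2.3.** *Let a body $X$ contain a given unit ball and have diameter $2^{O(\ell)}$. Each of the following tasks takes $\nu^{O(1)}\ell$ calls and $O(\nu L)$ bits.*

(a) *Find an accepted point that minimizes a unit linear form within $2^{-O(\ell)}$.*

(b) *With probability at least $1-2^{-\nu}$, find $\bar x$ and a matrix $Q\succ0$, recallable with $\nu^{O(1)}$ calls, such that*
$$\{x:|x-\bar x|_Q\le1\}\subset X\subset\{x:|x-\bar x|_Q\le\nu^4\}. \tag{2.2}$$

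**Proof.** (a) By [BZJ23, Proposition 3.1 and Theorem 3.2], a point in a convex subset of the unit cube that contains an $\epsilon'$-ball, $\epsilon'\le d^{-1/2}$, can be found deterministically from a separation oracle in either of two ways:

- with $O(d\ln(1/\epsilon'))$ bits and polynomially many calls in $1/\epsilon'$;
- with $O(d^2\ln(1/\epsilon'))$ bits and $O(d\ln(1/\epsilon'))$ calls.

Use the first if $\ell=\lceil\log_2\nu\rceil$. Otherwise use the second, noting that then $d^2\ell=O(\nu L)$. At accepted points supply the objective as the cut, and keep the best such point. The nearly optimal points contain a ball of radius $2^{-O(\ell)}$, and all cuts are valid for this ball until a nearly optimal point has been met.

(b) Suppose first that $\ell>\lceil\log_2\nu\rceil$. We use the shallow-cut ellipsoid method [GLS88]. Given $\bar x+TB\supset X$, test the points $\bar x\pm Te_j/(2d)$. If all are accepted, then $\bar x+TB/(2d^{3/2})\subset X$ and we stop. Otherwise the usual update multiplies the volume by $e^{-\Omega(1/d)}$ and $\|T\|$ by at most $1+O(d^{-2})$. There are $O(d^2\ell)$ updates, so all semiaxes stay between 1 and $2^{O(\ell)}$. Hence $O(\ell)$ digits per entry suffice, and $T$ can be stored.

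Now suppose that $\ell=\lceil\log_2\nu\rceil$. Draw $\nu^2$ independent samples $x_j$ by the walk, replacing rejected ones by the given center. They can be regenerated from the tape. A slab whose width is $1/(4d)$ of the width of $X$ in the same direction contains at most a quarter of the volume of $X$. Slabs have VC dimension $O(d)$. By the $\epsilon$-net theorem [HaW87], with probability at least $1-2^{-\nu}$ no such slab contains all the samples. Let $\bar x$ be their mean and $\Sigma=\sum_j(x_j-\bar x)(x_j-\bar x)^T$. Then
$$\bar x+\nu^{-2}\Sigma^{1/2}B\subset\operatorname{co}\{x_j\}\subset X\subset\bar x+8d\,\Sigma^{1/2}B.$$
Take $Q=2\nu^4\Sigma^{-1}$. □

Repeated use of (b) would either accumulate stored matrices or multiply the cost of recall at every iteration. The next result, proved in §4, prevents both.

**Proposition 2.4.** *Let $K$ be a symmetric body, and let $Q$ be a recallable matrix with eigenvalues between $2^{-O(L)}$ and $2^{O(L)}$ such that*
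$$\|x\|_K\le|x|_Q\le\nu^4\|x\|_K\quad\text{for all }x. \tag{2.3}$$
*With probability $1-e^{-\Omega(\rho)}$ one can construct $T$ satisfying*
$$2^{-O(\ell)}I\preceq T^TQT\preceq I.$$
*The matrix $T$ is recallable from $O(\rho\nu L\lambda)$ stored bits with $\nu^{O(\lambda)}$ calls to the oracle of $K$, without any use of $Q$. The construction takes $\nu^{O(\lambda)}L$ calls and readings of $Q$, and $O(\rho\nu L\lambda^2)$ bits.*

Given levels $v_k$, write $X_k=\{x\in X:\langle c,x\rangle\le v_k\}$.

**Algorithm 2.5**

**Step 0** (*Start*). Let $x^1$ be the given center. Set $T_1=I$, $v_1=\langle c,x^1\rangle+\nu^9$, $\alpha=2^{-\ell-1}$ and $k=1$.

**Step 1** (*Descent*). In the variables $u$ defined by $x=x^k+T_ku$, use Lemma 2.3(a) to find an accepted $y^k\in X_k$ with $\langle c,y^k\rangle\le v^*+\alpha|T_k^Tc|$.

**Step 2** (*Termination*). If $2\nu^92^{-(k-1)\ell}$ is below the tolerance, return $y^k$.

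**Step 3** (*New level*). Set $v_{k+1}=(1-\alpha)\langle c,y^k\rangle+\alpha v_k$.

**Step 4** (*Rounding*). Apply Lemma 2.3(b) to $X_{k+1}$ in the variables $u/\alpha$. Let $x^{k+1}$ and $Q$ be the results, expressed in the original variables.

**Step 5** (*Compression*). Apply Proposition 2.4 to $Q$ and
$$K=(X_{k+1}-x^{k+1})\cap(x^{k+1}-X_{k+1})$$
to obtain $T_{k+1}$. Erase the data defining $T_k$ and $Q$. Repeat from Step 1 with $k+1$ in place of $k$.

Compression calls Algorithm 2.5 in dimensions at most $17d/\rho$, and makes no such call when $d<32\rho$. The recursion therefore has depth $O(1)$. We argue by induction on this depth, so in §§3–4 Theorem 2.1 may be used in the smaller dimensions. A subroutine that exceeds its stated resources after an unlucky random choice is stopped and returns an arbitrary admissible answer.

## 3 Keys

In this section $K$ and $Q$ are as in Proposition 2.4, and in addition $Q\preceq I$. Thus
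$$|a|\le1\quad\text{and}\quad aa^T\preceq Q\qquad\text{for all }a\in K^\circ. \tag{3.1}$$

Given $y$, bisection with $O(L)$ calls finds $t>0$ such that $ty$ is rejected and lies negligibly close to the boundary of $K$. Scale the returned normal $a$ so that $\langle a,ty\rangle=1$. Then $a\in\partial_{\omega'}(y)$ with negligible $\omega'$. We call $a$ the *cut at $y$*; for negligible $y$ we take $a=0$. Once $t$ has been stored, a single call recovers the cut.

Let $M\succeq\theta^2I$ be recallable, with $\|M\|\le2^{O(L)}$ and $2^{-O(L)}\le\theta\le\nu^{-30}$. Let $e(M)$ be the number of eigenvalues of $M^{-1}Q$ that exceed 1. We shall reduce $e(M)$ by adding cuts to $M$. Fix an integer $q\ge1$ and set
$$m=16q,\qquad r=2q,\qquad n=32m=256r,$$
where we assume $m\le d/(2\rho)$. We also use $R=\nu^8$ and the thresholds
$$\zeta=\theta^4,\quad\eta=\zeta^3,\quad\chi=\eta^{129},\quad\omega=\chi^8,\quad h=\chi^{10},\quad\sigma=\chi^{11},\quad\tau=\sigma\theta^2.$$

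**Procedure 3.1**

**Step 1** (*Subspace*). Let $Q=U^TU$ be the Cholesky factorization. Take a standard Gaussian $d\times m$ matrix $G$ from the tape and set
$$\Gamma=\nu^{-1}(Q+M)^{-1}U^TG,\qquad Y=\Gamma^TK^\circ\subset\mathbb R^m.$$

**Step 2** (*Shifts and tilt*). Take independent $z_1,\dots,z_n\sim\mathcal N(0,I_d)$ from the tape. Use the walk to draw $p$ almost uniformly from $Y/2$. Membership in $Y$ is tested by applying Lemma 2.3(a) to its polar $\{\xi:\Gamma\xi\in K\}$.

**Step 3** (*Minimization*). Use Algorithm 2.5 to solve, within $\tau^2/2$,
$$\min\Big\{\frac1n\sum_iw_i-\langle p,\xi\rangle:\ |\xi|\le R,\ \ \|\Gamma\xi+z_i\|_K\le w_i\le2R\ \ (i\le n)\Big\}. \tag{3.2}$$
Let $\hat\xi$ be the resulting value of $\xi$, and set $\hat x=\Gamma\hat\xi$.

**Step 4** (*Probing*). For each $i\le n$, let $y=\hat x+z_i$, let $a_0$ be the cut at $y$, and set $j=0$ and $\mathcal I=\emptyset$. Repeat the following while $j<128$.

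- For each $l\notin\mathcal I$, find $y_l\in e_l+\mathbb R^{\mathcal I}$ orthogonal to $a_1-a_0,\dots,a_j-a_0$, and compute the cuts at $y\pm hy_l$.
- If one such cut $a$ satisfies $|\langle a-a_0,y_l\rangle|\ge\eta$, set $a_{j+1}=a$, add that $l$ to $\mathcal I$, and increase $j$.
- If none does, declare $i$ *regular* and leave the loop.

**Step 5** (*Update*). Obtain $M^+$ by adding $\chi^{-3}aa^T$ to $M$ for each retained cut $a_0,\dots,a_j$ of each $i$.

The resulting *key* consists of $\hat x$, the tape address of the $z_i$, and three items for each retained cut: the index $i$, the sparse displacement $\pm hy_l$, and the scalar $t$. It occupies $O(\nu L)$ bits. Each retained cut can be recovered from the key by one call, with no reference to $\Gamma$ or $Q$.

Step 1 is a randomized range finder in the spirit of [HMT11].

**Lemma 3.2.** *If $e(M)\ge2m$, then with probability at least $0.98$*
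$$\Gamma^TM\Gamma\preceq I,\qquad\|\Gamma\|\le1/\theta,\qquad\nu^{-6}B\subset Y\subset B. \tag{3.3}$$

**Proof.** The matrix $E=U(Q+M)^{-1}U^T$ has its eigenvalues in $(0,1)$, and at least $2m$ of them exceed $1/2$. Since $\mathbb E\|G\|_F^2\le\nu^2/(2\rho)$, we have $\|G\|\le\nu/2$ with probability at least $0.99$. Then
$$\Gamma^T(Q+M)\Gamma=\nu^{-2}G^TEG\preceq I/4,$$
which gives all the upper bounds.

Next, $|\Gamma\xi|_Q=|EG\xi|/\nu\ge|G'\xi|/(2\nu)$, where $G'$ is a standard Gaussian $2m\times m$ matrix. We have $\mathbb E\operatorname{tr}(G'^TG')^{-1}=m/(m-1)$, so the least singular value of $G'$ is at least $1/15$ with probability at least $0.99$. By (2.3), the support function $\|\Gamma\xi\|_K$ of $Y$ is then at least $\nu^{-6}|\xi|$. □

In the next three lemmas, $\Gamma$ is fixed and satisfies (3.3), and $p$ is exactly uniform on $Y/2$. Put
$$F(\xi)=\frac1n\sum_i\|\Gamma\xi+z_i\|_K .$$
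Let $\psi$ be the convolution of $\|\cdot\|_K$ with a smooth probability density supported in $(\tau^2/2)B$, and let $\phi_i(\xi)=\psi(\Gamma\xi+z_i)$. These smooth functions are used only in the analysis.

The function $\frac1n\sum_i\phi_i-\langle p,\cdot\rangle$ almost surely has a unique minimizer $\xi^*$. This point minimizes $F-\langle p,\cdot\rangle$ within $\tau^2$. Define
$$g_i=\nabla\psi(\Gamma\xi^*+z_i),\qquad u_i=\Gamma^Tg_i=\nabla\phi_i(\xi^*).$$

The main step is to show that the $u_i$ cannot lie near the span of a few of them.

**Lemma 3.3.** *The following event has probability at most $0.001$: $|\xi^*|\le R$, and there is a set $J$ of $r$ indices such that every $u_i$ lies within $\zeta$ of $\operatorname{span}\{u_j:j\in J\}$.*

**Proof.** (i) Fix $J$. For $\xi\in\mathbb R^m$, let $W(\xi)=\operatorname{span}\{\nabla\phi_j(\xi):j\in J\}$. Let $\mathcal E(\xi)$ be the event that every $\nabla\phi_i(\xi)$ lies within $\zeta$ of $W(\xi)$. Write
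$$H_i=\nabla^2\phi_i(\xi),\qquad H=\sum_{i\in J}H_i,\qquad H'=\sum_{i\notin J}H_i.$$
By the area formula for the gradient map, the probability of the event for this $J$ is at most
$$\frac{2^m}{n^m\operatorname{vol}Y}\ \mathbb E\int_{RB}\mathbf 1_{\mathcal E(\xi)}\det(H+H')\,d\xi. \tag{3.4}$$
Expand $\det(H+sH')=\sum_{j=0}^mD_js^j$. The coefficients are nonnegative, since $H,H'\succeq0$. We treat $j\le m/2$ and $j>m/2$ separately.

(ii) For $s>0$, the convex function $\sum_{i\in J}\phi_i+s\sum_{i\notin J}\phi_i$ differs by a bounded amount from the support function of $(r+s(n-r))Y$. Its gradient therefore maps into that set, and takes almost every value in it exactly once. Hence
$$\int_{\mathbb R^m}\det(H+sH')\,d\xi=(r+s(n-r))^m\operatorname{vol}Y.$$
This is the Hessian representation of mixed volumes, cf. [ADM99]. Comparing coefficients gives
$$\int D_j\,d\xi=\binom mj r^{m-j}(n-r)^j\operatorname{vol}Y.$$
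Thus the terms with $j\le m/2$ contribute at most $4^m(r/n)^{m/2}=4^{-m}$ to (3.4).

(iii) Set $\Lambda=2m/\theta$ and $s=1/(\Lambda\zeta)\ge1$. Let $\Delta$ be the symmetric matrix with eigenvalue $\Lambda$ on $W(\xi)$ and $\Lambda\zeta$ on its orthogonal complement. Then $s\Delta\succeq I$ and $\det(s\Delta)\le\zeta^{-r}$. Recall that
$$\det(I+A+A')\le\det(I+A)\det(I+A')\qquad\text{for }A,A'\succeq0.$$
It follows that
$$\sum_{j>m/2}D_j\le s^{-m/2}\det(H+sH')\le s^{-m/2}\zeta^{-r}\det(I+H)\prod_{i\notin J}\det(I+\Delta^{-1}H_i). \tag{3.5}$$

Fix $\xi$ and the $z_j$ for $j\in J$. This fixes $W$, $\Delta$ and $H$. We claim that for each $i\notin J$,
$$\mathbb E\big[\mathbf 1\{\operatorname{dist}(\nabla\phi_i(\xi),W)\le\zeta\}\det(I+\Delta^{-1}H_i)\big]\le3. \tag{3.6}$$

Since $\theta\|\Gamma\|\le1$, we can write $z_i=z'+\theta\Gamma w$, where $w\sim\mathcal N(0,I_m)$ is independent of $z'$. Fix $z'$, and regard $u(w)=\nabla\phi_i(\xi)$ as a function of $w$. It is monotone, with Jacobian $\theta H_i$. The map
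$$w\mapsto w'=w+\Delta^{-1}u(w)/\theta$$
is injective, because its product with $\Delta$ is strictly monotone. Its Jacobian is $I+\Delta^{-1}H_i$.

On the event in (3.6) we have $|w'-w|\le2/(\Lambda\theta)=1/m$, and so $|w|^2\ge(1-1/m)|w'|^2-1$. Changing variables from $w$ to $w'$ bounds the left side of (3.6) by $e^{1/2}(1-1/m)^{-m/2}\le3$.

(iv) The factors in (3.6) are conditionally independent. Moreover,
$$\int_{RB}\det(I+H)\,d\xi\le\operatorname{vol}((R+r)B),$$
since the left side is the volume of the image of $RB$ under $\xi\mapsto\xi+\sum_{j\in J}\nabla\phi_j(\xi)$. Finally, $s^{-m/2}\zeta^{-r}=(2m)^{m/2}\theta^m$. By (3.3), (3.5) and (3.6), the terms with $j>m/2$ contribute at most
$$\big(2\cdot3^{32}\sqrt{2m}\,\theta\,(R+r)\nu^6\big)^m\le4^{-m}$$
to (3.4). There are at most $(256e)^r<2^{5m/4}$ sets $J$. The total probability is thus at most $2^{1-3m/4}\le2^{-11}$. □

We next relate $\xi^*$ to the computed point. The argument averages second differences of a convex function, as in [LSV18].

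**Lemma 3.4.** *Suppose that all $|z_i|\le\nu$. Then the feasible set of (3.2) is a standard body of dimension $33m\le17d/\rho$. The $\tau^2$-minimizers of $F-\langle p,\cdot\rangle$ lie in $RB$. With probability at least $0.99$ over $p$, any two of them satisfy $|\Gamma(\xi-\xi')|\le\sigma/2$.*

**Proof.** The feasible set contains the unit ball about $(0,R,\dots,R)$ and lies within distance $\nu^9$ of that point. Its oracle tests the explicit bounds, including $w_i\ge0$, and queries $K$ at the points $(\Gamma\xi+z_i)/w_i$.

We have $|F(\xi)-\|\Gamma\xi\|_K|\le\nu$. For a tilt in $\frac34Y$, every 1-minimizer therefore satisfies $\|\Gamma\xi\|_K\le4(2\nu+1)$, and so $|\xi|\le R$. In particular, the conjugate $F^*$ is $R$-Lipschitz on $\frac34Y$.

A $\tau^2$-minimizer $\xi$ satisfies $F^*(p\pm\tau e_l)\ge F^*(p)\pm\tau\xi_l-\tau^2$. Two such points thus differ in coordinate $l$ by at most $2\tau+A_l/\tau$, where
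$$A_l=F^*(p+\tau e_l)-2F^*(p)+F^*(p-\tau e_l)\ge0.$$
By (3.3), the laws of $p$ and $p-\tau e_l$ differ by at most $2m\nu^6\tau$ in total variation. First differences of $F^*$ are bounded by $R\tau$, so $\mathbb EA_l\le4mR\nu^6\tau^2$. Markov's inequality gives $|\xi-\xi'|\le\nu^{17}\tau$ with probability at least $0.99$. Now use $\|\Gamma\|\le1/\theta$. □

Subgradients may jump, so closeness of the points alone does not give access to the $g_i$. This is the purpose of probing.

**Lemma 3.5.** (a) *If $i$ is regular, then every subgradient of $\|\cdot\|_K$ at a point within $\sigma$ of $\hat x+z_i$ has the form $\sum_{l=0}^j\gamma_la_l+e$, where $2|\gamma|^2\le\chi^{-2}$ and $|e|\le2\eta\sqrt d$.*

(b) *With probability at least $0.99$, fewer than $q$ indices are not regular, whichever $\hat\xi\in RB$ is used.*

**Proof.** Let $D$ be the matrix with rows $a_1-a_0,\dots,a_j-a_0$. Each addition in Step 4 multiplies the absolute value of its minor on $\mathcal I$ by at least $\eta$. That minor is therefore at least $\eta^j$. For $j\le127$, Cramer's rule shows that $y_l$ exists and that $|y_l|\le\eta^{-128}$.

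(a) Let $a'$ be the given subgradient, and let $a$ be the cut at $y\pm hy_l$. Monotonicity gives $\pm\langle a'-a,y_l\rangle\le3\sigma/h\le\eta$. Since $i$ is regular,
$$|\langle a'-a_0,y_l\rangle|\le2\eta\qquad\text{for all }l\notin\mathcal I.$$
Subtract from $a'-a_0$ the combination of the rows of $D$ that matches it on $\mathcal I$. Its coefficients are $O(\eta^{-127})$. The remainder vanishes on $\mathcal I$, and its other coordinates are the numbers $\langle a'-a_0,y_l\rangle$.

(b) Call $y$ *singular for $\mathcal I$*, where $|\mathcal I|=128$, if the projection of $\partial_{3\omega}(y)$ on $\mathbb R^{\mathcal I}$ contains a ball of radius $\chi$. If $i$ is not regular, its retained cuts lie in $\partial_\omega(\hat x+z_i)$. Their projections form a simplex of inradius $\Omega(\eta^{128})\ge\chi$. Hence every point within $\omega$ of $\hat x+z_i$ is singular.

Let $y,y'$ be singular for $\mathcal I$, with $y-y'\in\mathbb R^{\mathcal I}$, and suppose that the centers of their balls are within $\chi$ of each other. We can choose $a\in\partial_{3\omega}(y)$ and $a'\in\partial_{3\omega}(y')$ with
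$$\langle a-a',y-y'\rangle\le-\chi|y-y'|.$$
The left side is at least $-6\omega$, so $|y-y'|\le6\omega/\chi$. The centers lie in the unit ball, which is covered by $O(\chi^{-128})$ sets of diameter $\chi$. Thus on each flat parallel to $\mathbb R^{\mathcal I}$, the points singular for $\mathcal I$ have measure $O((\omega/\chi^2)^{128})$. Summing over $\mathcal I$, we see that for fixed $x$ the point $x+z_i$ is singular with probability at most $\omega^{64}$.

Take a $\theta\omega$-net of $RB$ with at most $\omega^{-2m}$ points. If $q$ indices are not regular, then for some net point $\xi$ at least $q$ of the independent points $\Gamma\xi+z_i$ are singular. This has probability at most
$$\omega^{-2m}\,2^n\,\omega^{64q}=(2^{32}\omega^2)^m<0.01.\qquad\square$$

**Lemma 3.6.** *If $e(M)\ge2m$, then $\det M^+\ge\theta^{-7q}\det M$ with probability at least $1/2$.*

**Proof.** All $|z_i|$ are at most $\nu$ with probability at least $0.99$. The law of $p$ is within $0.01$ of uniform, and the recursive call succeeds with probability at least $0.9$. Hence, with probability at least $1/2$, that call succeeds and all the favorable conclusions of Lemmas 3.2–3.5 hold.

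Start with the set of indices that are not regular. By Lemma 3.3 we can add $q$ further indices one at a time, each with $u_i$ farther than $\zeta$ from the span of the vectors already present. Let $J'$ be the set of added indices. They are regular, and the Gram determinant of $\{u_i:i\in J'\}$ is at least $\zeta^{2q}$. Since $\Gamma\Gamma^T\preceq M^{-1}$ by (3.3),
$$\det\Big(M+\zeta^{-4}\sum_{i\in J'}g_ig_i^T\Big)\ge\zeta^{-2q}\det M=\theta^{-8q}\det M. \tag{3.7}$$

By Lemma 3.4, each $g_i$ is an average of subgradients at points within $\sigma$ of $\hat x+z_i$. For $i\in J'$, Lemma 3.5(a) then yields
$$g_ig_i^T\preceq\chi^{-2}\sum_la_la_l^T+8d\eta^2I.$$
The matrix in (3.7) is therefore at most $M^++8dq\zeta^2I\preceq(1+1/d)M^+$. It remains to note that $(1+1/d)^d\le\theta^{-q}$. □

## 4 Compression

We first use keys to capture the large eigenvalues of $Q$.

**Lemma 4.1.** *There is a constant $C$, depending only on $\delta$, with the following property. Let $K$ and $Q$ be as in §3, and let $2^{-O(L)}\le\beta\le\nu^{-30}$. With probability $1-e^{-\Omega(\rho)}$, using $O(\rho)$ runs of Procedure 3.1, one can construct $M$ such that*
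$$Q\preceq M\preceq\beta I+\beta^{-C}Q. \tag{4.1}$$
*It is recallable from $O(\rho\nu L)$ bits with $\nu^{O(1)}$ calls, without any use of $Q$.*

**Proof.** (i) Let $\gamma=5000$ and $n_j=d/\rho^j$. Let $j_0\ge0$ be the least integer with $n_{j_0}<32\rho$, so that $j_0=O(1)$. Define $\theta_{j_0+1}=\beta$ and $\theta_{j-1}=\theta_j^\gamma$.

Begin with $M=\theta_0^2I$. We perform rounds $j=1,\dots,j_0$ so that
$$M\succeq\theta_j^2I\quad\text{and}\quad e(M)\le n_j\qquad\text{after round }j. \tag{4.2}$$
This holds for $j=0$.

Round $j$ uses $\theta=\theta_j$ and starts by multiplying $M$ by $\theta^{2-2\gamma}$. Now $M\succeq\theta^2I$. All eigenvalues of $M^{-1}Q$ are at most $\theta^{-2}$, and all but at most $n_{j-1}$ of them are at most $\theta^{2\gamma-2}$. Consequently,
$$\frac{\det(M+\theta^{-\gamma}Q)}{\det M}\le(1+\theta^{\gamma-2})^d(1+\theta^{-\gamma-2})^{n_{j-1}}\le\theta^{-2\gamma n_{j-1}}. \tag{4.3}$$

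(ii) Let $m=16q$ be the largest multiple of 16 with $2m\le n_j$. Since $n_j\ge32$, we have $q\ge n_j/64$. Run Procedure 3.1 $\lceil10^6\rho\rceil$ times, each time with an unused part of the tape, and replace $M$ by $M^+$ after each run.

Whether or not the runs succeed, all retained cuts satisfy (3.1). There are fewer than $1/\theta$ of them, and their weight is $\chi^{-3}=\theta^{-4644}$. The total addition to $M$ is therefore at most $\theta^{-\gamma}Q$. By (4.3), the gain of Lemma 3.6 can occur at most $2\gamma n_{j-1}/(7q)<10^5\rho$ times.

On the other hand, $e(M)$ never increases within the round. While $e(M)\ge2m$, each run has conditional probability at least $1/2$ of producing the gain. By Chernoff's bound, the round ends with $e(M)<2m\le n_j$, except with probability $e^{-\Omega(\rho)}$.

(iii) A last round, with $\theta=\beta$, starts with the same rescaling, so that (4.3) holds for $j=j_0+1$. Write $Q=\sum_{l\le d}b_lb_l^T$ using the Cholesky factor. As long as some $b_l$ has $b_l^TM^{-1}b_l>1$, store it explicitly and add $\theta^{-1}b_lb_l^T$ to $M$.

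No $b_l$ is chosen twice, and each addition multiplies $\det M$ by more than $1/\theta$. By (4.3) there are at most $2\gamma n_{j_0}=O(\rho)$ additions. At the end $\operatorname{tr}(M^{-1}Q)\le d$, so $Q\preceq dM$. Also $dM\preceq d\beta^2I+\theta_0^{-O(1)}Q$. Hence $dM$ satisfies (4.1). □

**Proof of Proposition 2.4.** After scaling the variables, $\kappa^{-1}I\preceq Q\preceq I$ with $\kappa=2^{O(L)}$. While $\kappa>2^{30(C+1)\ell}$, apply Lemma 4.1 with $\beta=\kappa^{-1/(C+1)}$. Factor $M=U_M^TU_M$ and pass to the variables $x'=2U_Mx$. Property (2.3) is preserved. By (4.1), in the new variables $\kappa$ may be replaced by
$$8(\beta\kappa+\beta^{-C})=16\kappa^{C/(C+1)}\le\kappa^{1-1/(2C+2)}.$$
Thus $\log\kappa$ decreases geometrically from $O(L)$ to $O(\ell)$, in $O(\lambda)$ stages. Let $T$ be the product of the changes of variables.

By Lemma 2.2, each stage multiplies the cost of recall by $\nu^{O(1)}$, which gives $\nu^{O(\lambda)}$ in all. The stored data occupy $O(\rho\nu L\lambda)$ bits. During recall, each of the $O(\lambda)$ nested stages needs $O(\nu L\lambda)$ working bits.

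Each run of Procedure 3.1 consists of one recursive call and $\nu^{O(1)}$ bisections and uses of Lemma 2.3(a). Together these make $\nu^{O(\lambda)}L$ queries. Each query costs $\nu^{O(\lambda)}$ calls to $K$ and readings of the original $Q$. No second factor of $L$ arises, because neither the recall of a cut nor the oracle of (3.2) involves a bisection. □

## 5 Efficiency

**Proof of Theorem 2.1.** We show by induction on $k$ that
$$x^k+T_kB\subset X_k\subset x^k+2^{O(\ell)}T_kB, \tag{5.1}$$
with a constant independent of $k$. This is clear for $k=1$.

Given (5.1), Lemma 2.3 applies at Step 1, and $|T_k^Tc|\le v_k-v^*$. Hence
$$\langle c,y^k\rangle-v^*\le\alpha(v_k-v^*),\qquad v_{k+1}-v^*\le2^{-\ell}(v_k-v^*).$$
Since $v_1-v^*\le2\nu^9$, this justifies Step 2. It also bounds the number of iterations by $O(1+L/\ell)=O(\nu)$.

By convexity, $X_{k+1}\supset(1-\alpha)y^k+\alpha X_k$. In the variables of Step 4, $X_{k+1}$ thus contains a known unit ball and has diameter $2^{O(\ell)}$, so Lemma 2.3 applies again. In the original variables it contains a ball of radius $\alpha^k\ge2^{-O(L)}$.

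By (2.2), the pair $K,Q$ of Step 5 therefore meets the assumptions of Proposition 2.4. That proposition and (2.2) give (5.1) for $k+1$. The new constant does not depend on the old one, because the factor in (2.2) is always $\nu^4$.

The recall of $T_{k+1}$ uses only $x^{k+1}$, $v_{k+1}$, the new stored data, the tape and the oracle of $X$. So the erasure in Step 5 is legitimate, and neither storage nor the cost of recall accumulates. Each iteration takes $\nu^{O(\lambda)}L$ calls and fails with probability at most $2^{-\nu}+e^{-\Omega(\rho)}$. Summing over the $O(\nu)$ iterations proves the theorem at the present depth of recursion. The depth is $O(1)$, so all constants depend only on $\delta$. □

**Proof of Theorem 1.1.** (i) Since $S$ is known, we may pass to its affine hull and assume, by John's theorem, that $B\subset S\subset NB$. Let $\tilde f=f/V-\lfloor f(0)/V\rfloor$, so that $|\tilde f|\le2$ on $S$. To evaluate $\tilde f$, it suffices to remember the subtracted integer modulo 8. The set
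$$X=\{(x,w):x\in S,\ \tilde f(x)\le w\le4\}$$
is a standard body, and each query to it needs at most one call to the oracle of $f$.

Apply Theorem 2.1 to minimize $w$ within $\epsilon/(2V)$. We have $L=O(\ln\nu\cdot\ln(V/\epsilon))$ and $\lambda=O(\ln(2+\varkappa))$. This gives (1.2) for a method that has a tape.

(ii) To remove the tape we use Newman's argument [New91]. A query and its rounded answer occupy $s=O(\nu L\lambda)$ bits. The behavior of the method depends on $f$ only through the table of answers, and there are at most $2^{2^{O(s)}}$ tables.

Call a tape *good* for a table if the output is accepted and its value is within $\epsilon/(2V)$ of the best accepted entry of the table. For each table that can occur, a random tape is good with probability at least $0.9$. By (i), the best accepted entry is itself within $\epsilon/(2V)$ of the optimum. A good tape therefore gives an $\epsilon$-solution of (1.1).

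Hoeffding's inequality and a union bound give a list of $2^{O(s)}$ tapes, at least three quarters of which are good for each table. The list does not depend on $f$ and can be built into the method. The method draws an index in the list at random and stores it in $O(s)$ bits. □

## 6 Constrained minimization

Consider the problem
$$f^*=\min\{f(x):x\in S,\ F(x)\le0\}, \tag{6.1}$$
which we assume to be feasible. Let $F$ be convex and $L_F$-Lipschitz on $S$, with an oracle of the same kind as that of $f$. Put $V=\max\{L_f,L_F\}\operatorname{diam}(S)$. No constraint qualification is needed.

**Corollary 6.1.** *For $0<\epsilon\le V/2$, a point $x\in S$ with $f(x)\le f^*+\epsilon$ and $F(x)\le\epsilon$ can be found with probability at least $3/4$ within the bounds (1.2), for a larger $C_\delta$.*

**Proof.** Apply Theorem 1.1 to $f+(2V/\epsilon)\max\{F,0\}$. This replaces $V$ by at most $3V^2/\epsilon$, and so changes $\ln(V/\epsilon)$ by a bounded factor. The output satisfies
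$$f(x)+(2V/\epsilon)\max\{F(x),0\}\le f^*+\epsilon.$$
Since $f(x)\ge f^*-V$, both inequalities follow. □

## 7 Conclusions

For convex minimization with a fixed exact oracle, a linear rate does not require a bundle of order $N$. A randomized method needs only $O(N^\delta)$ vectors, and the factor multiplying $\ln(V/\epsilon)$ is quasi-polynomial in $N$. Besides being selected or aggregated, cuts can be regenerated in bulk from suitably chosen points.

The result concerns oracle complexity. The constant $C_\delta$ is very large, and we make no claim of practical efficiency. We have not treated deterministic methods, oracles whose answers vary in time, or the saddle-point problems and variational inequalities also studied in [Kiw92].
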